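# Cubical tensor decompositions whose factors are all Toeplitz can be unique far beyond the generic rank

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider an $n\times\dots\times n$ tensor of order $d\ge3$, with $n\ge3$, that is a sum of $R$ rank-1 terms whose factor matrices are all Toeplitz, with generic complex entries. How large can $R$ be if no other Toeplitz factors, apart from rescalings, give the same tensor? For three independent factors, we prove that this holds if and only if $R\le n^2-2$. For one factor repeated $d$ times, it holds if and only if $R\le\binom{n+d-2}{d-1}+n-2$. For $d$ independent factors, $d$ being fixed, the largest such $R$ is $n^{d-1}+O(n^{d-2})$. For large $n$, these values are about $d$ times the parameter counts that limit unstructured uniqueness. The proofs view two decompositions of one tensor as two trajectories of the same discrete Euler–Lagrange equation.

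## 1. MOTIVATION

Comon, Sørensen and Tsigaridas [1] studied the Structured Canonical Decomposition (SCanD), in which factor matrices lie in prescribed linear spaces. Toeplitz matrices are their leading example. Their method starts from an unfolding of rank $R$, so for an $n\times n\times n$ tensor it needs $R\le n$. They set apart the case where all three factors are structured, since it leads to a rank-1 approximation of a tensor instead of a matrix.

That case has a remarkable feature. With three Toeplitz factors, one more term costs only three parameters, and the parameter count allows about $n^3/3$ terms. How many terms can really be identified?

Earlier work gives algorithms and sufficient conditions for Toeplitz and banded factors [2, 3], circulant factors [4], and several block-Hankel factors [5]. Domanov and De Lathauwer [6] checked numerically that some of their conditions for unstructured uniqueness also hold with two random Toeplitz factors. Unstructured uniqueness is, however, limited by the count $R\le n^3/(3n-2)$, which is essentially the generic rank [7]. We know of no necessary and sufficient bound for the case where all factors are Toeplitz.

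We show that the answer is given by neither count. For $n\ge3$ and generic factors, it is exactly $n^2-2$ (Proposition 8). At every order we obtain an asymptotically sharp bound for independent factors (Proposition 11), and the exact bound for symmetric tensors (Proposition 12). Uniqueness is always understood among Toeplitz decompositions of the same length, since $R$ may exceed the tensor rank.

Several ingredients are borrowed: displacement rank [8], the comparison of tangent spaces at two decompositions (see [9]), discrete Lagrangian mechanics [10], a product system used to count Nash equilibria [11], and leading-term arguments in the spirit of [12].

## 2. NOTATION

Throughout, $d\ge3$, $n\ge3$ and $\ell=n-1$. Scalars are complex, and *generic* means outside a proper algebraic subset. Reversing the rows of a Toeplitz matrix gives a Hankel matrix, and we use the latter indexing.

Two models are treated together. The *independent* model has $p=d$ generating sequences, and the *symmetric* model has $p=1$. The parameters are
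$$x=(x_0,\dots,x_{R+\ell-1}),\qquad x_t=(x_t^1,\dots,x_t^p)\in\mathbb C^p .$$
The *windows* and *short windows* of $x$ are
$$u_r=(x_r,\dots,x_{r+\ell}),\qquad w_r=(x_r,\dots,x_{r+\ell-1}).$$
Thus $u_r^\mu$ is column $r$ of factor $\mu$.

For a variable window $v=(v_0,\dots,v_\ell)$, put $[v]=v^1\otimes\dots\otimes v^d$ in the independent model and $[v]=v^{\otimes d}$ in the symmetric model. A *form* is a function $\Lambda(v)=\langle\Lambda,[v]\rangle$, where the pairing is bilinear. The same notation applies to short windows. We write $\partial_i\Lambda\in\mathbb C^p$ for the gradient with respect to $v_i$, and define the $p\times p$ *twist matrix*
$$\mathbf M_\Lambda(v)=\big(\partial^2\Lambda/\partial v_0^\mu\,\partial v_\ell^\nu\big)_{\mu,\nu}.$$

Let $\Gamma$ be the group of scalings of the $p$ sequences that preserve $[v]$. It is $\{\gamma_1\cdots\gamma_d=1\}$ or $\{\gamma^d=1\}$, and has dimension $p-1$. The tangent space to an orbit $\Gamma x$ is denoted by $\mathfrak g x$.

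Tensor indices range over $\{0,\dots,\ell\}^d$, up to order in the symmetric model. Let $S$ be the set of indices that contain a $0$. Its size is
$$D=n^d-(n-1)^d\ \ \text{(independent)},\qquad D=\tbinom{n+d-2}{d-1}\ \ \text{(symmetric)}.$$
Finally, $N=R-\ell+1$.

## 3. DECOMPOSITIONS WITH TOEPLITZ FACTORS

**Definition 1** *Let $\mathcal T(x)=\sum_{r=0}^{R-1}[u_r]$. The Toeplitz SCanD of length $R$ is generically unique if, for generic $x$, $\mathcal T(y)=\mathcal T(x)$ implies $y\in\Gamma x$.*

The set of $x$ for which this implication fails is constructible. So if the SCanD is not generically unique, the implication fails for generic $x$.

For $\rho\ne0$, put $\mathcal T_\rho(x)=\sum_r\rho^r[u_r]$. The substitution
$$x_t\mapsto\rho^{t/d}x_t\tag{1}$$
turns $\mathcal T$ into $\mathcal T_\rho$, up to a fixed nonzero factor in each entry. We may therefore use any $\rho$.

Let $F(x)\in\mathbb C^D$ collect the entries of $\mathcal T_\rho(x)$ indexed by $S$. For $i\in\{0,\dots,\ell-1\}^d$, telescoping gives
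$$\rho\,\mathcal T_\rho(x)_{i+(1,\dots,1)}-\mathcal T_\rho(x)_i=\Delta(x)_i,\qquad \Delta(x)=\rho^R[w_R]-[w_0].\tag{2}$$
Hence $\mathcal T_\rho$ and the pair $(F,\Delta)$ determine each other linearly.

Two short windows $w,w'$ are *transversal* if $w^\mu$ and $w'^\mu$ are linearly independent for every $\mu$. Since $\ell\ge2$, any two short windows of a generic $x$ are transversal. We need two standard facts.

**Lemma 2** *(a) A sum of $k$ rank-1 terms whose factor matrices all have rank $k$ has no other decomposition into at most $k$ such terms.*

*(b) If $w,w'$ are transversal, the differentials of $[\,\cdot\,]$ at $w$ and $w'$ have kernels $\mathfrak gw$ and $\mathfrak gw'$, and their images meet only in $0$.*

*Proof.* Part (a) is a special case of Kruskal's theorem [13, 14]. For (b), choose bases in which $w^\mu=e_1$ and $w'^\mu=e_2$. The kernels are then immediate. The images are supported on indices having at least $d-1$ entries equal to $1$, respectively to $2$. These supports are disjoint because $d\ge3$. □

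**Lemma 3** *For generic $x$, $\mathcal T_\rho(y)=\mathcal T_\rho(x)$ implies $\operatorname{im}d\mathcal T_\rho(y)\subseteq\operatorname{im}d\mathcal T_\rho(x)$.*

*Proof.* Both spaces lie in the tangent space, at $\mathcal T_\rho(x)$, to the closure of the image of $\mathcal T_\rho$. By generic smoothness, the second one equals it. □

**Lemma 4** *(a) The SCanD is generically unique if $R\le n$.*

*(b) If $pN-1>D$, then for generic $x$ the tensor $\mathcal T(x)$ has infinitely many decompositions modulo $\Gamma$.*

*Proof.* (a) Generic Hankel factors have rank $R$. By Lemma 2(a), $[u_r(y)]=[u_{\sigma(r)}(x)]$ for a permutation $\sigma$. Consecutive windows of $y$ overlap in a short window, so $w_{\sigma(r)+1}(x)$ and $w_{\sigma(r+1)}(x)$ are not transversal. Thus $\sigma(r+1)=\sigma(r)+1$, and $\sigma$ is the identity. The overlaps also force all windows to be scaled by the same element of $\Gamma$.

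(b) By (2), the image has dimension at most $D+2(p\ell-p+1)$. There are $p(R+\ell)-(p-1)$ parameters modulo $\Gamma$. The second number exceeds the first by $pN-1-D$. □

We assume $R\ge n$ from now on.

## 4. A CRITERION FOR UNIQUENESS

Given a form $\Lambda$, put
$$\Phi(x)=\langle\Lambda,\mathcal T_\rho(x)\rangle=\sum_{r=0}^{R-1}\rho^r\Lambda(u_r).$$
For $0\le t<R$, the equation $\partial\Phi/\partial x_t=0$ reads
$$\partial_0\Lambda(u_t)+\sum_{i=1}^{\min(t,\ell)}\rho^{-i}\,\partial_i\Lambda(u_{t-i})=0.\tag{3}$$
Given the earlier entries, (3) is a system of $p$ equations in $z=x_{t+\ell}$, with Jacobian matrix $\mathbf M_\Lambda(u_t)$. It usually has several solutions. So the sequences satisfying (3) from a given $w_0$ form a tree.

**Definition 5** *A path of length $R$ is a sequence satisfying (3) for $0\le t<R$. Its end state is $(w_R,\pi)$, where $\pi=\partial\Phi/\partial w_R$. The pair $(\Lambda,w_0)$ is separating if*

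*(a) distinct paths of length $R$ from $w_0$ have end states in distinct $\Gamma$-orbits, and*

*(b) no path of length $2R$ from $w_0$ satisfies $\rho^{2R}[w_{2R}]=[w_0]$.*

Here $\Gamma$ acts on $\pi$ by the inverse scalings. Note that $\Lambda$ annihilates $\operatorname{im}d\mathcal T_\rho(x)$ exactly when $x$ is a path with $\pi=0$.

**Lemma 6** *A generic pair $(\Lambda,w_0)$ is separating.*

*Proof.* The separating pairs form a constructible set, so it suffices to find a nonempty Euclidean open set of them. By (1), we may choose $\rho$. Let $w^*$ have all entries equal to 1. According to the model, put
$$\Lambda^*=\sum_{\mu=1}^d v_0^\mu\prod_{\nu\ne\mu}\big(v_\ell^\nu-\mu\,v_{\ell-1}^\nu\big)\qquad\text{or}\qquad\Lambda^*=v_0\prod_{k=1}^{d-1}\big(v_\ell-k\,v_{\ell-1}\big).$$

In the independent model, equation $\mu$ of (3) is affine in each $z^\nu$, $\nu\ne\mu$, and does not involve $z^\mu$. In the symmetric model, (3) has degree at most $d-1$ in $z$. Homogenize with these degrees, so that $z\in(\mathbb P^1)^p$.

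First set $(\Lambda,w_0,1/\rho)=(\Lambda^*,w^*,0)$, and suppose that the earlier entries are positive integers. In the independent model, each $\mu$ requires some $\nu\ne\mu$ with $z^\nu=\mu\,x^\nu_{t+\ell-1}$. One $\nu$ cannot serve two values of $\mu$. The solutions therefore correspond to derangements, as in [11], and at each of them the twist matrix has exactly one nonzero entry in each row and column. In the symmetric model there are $d-1$ distinct finite roots. So in both models all solutions are finite and simple, and their entries are positive integers.

Now use compactness of $(\mathbb P^1)^p$, the implicit function theorem and induction on $t$. For $(\Lambda,w_0,1/\rho)$ near $(\Lambda^*,w^*,0)$, the paths of length at most $2R$ form finitely many continuous families. Their twist matrices are invertible and their entries are close to positive integers. In particular, (b) holds for large $\rho$. Fix such a $\rho$.

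We check (a) at $(\Lambda^*,w^*)$. For $r=R-1,\dots,0$, the derivative $\partial\Phi/\partial x_{r+\ell}$ is known from the end state, since it is either zero or a component of $\pi$. It equals
$$\rho^r\,\mathbf M_{\Lambda^*}(u_r)^{\mathsf T}x_r+(\text{terms in }x_{r+1},x_{r+2},\dots).$$
The matrix is invertible, and it does not involve $x_r$ because $\ell\ge2$. Hence the end state determines the path, backwards. If two paths from $w^*$ have end states related by $\gamma\in\Gamma$, then the whole paths are related by $\gamma$, and their common start forces $\gamma=1$.

Lying in the same $\Gamma$-orbit is a closed condition on pairs of end states whose $w_R$ have no zero entry. So (a) persists near $(\Lambda^*,w^*)$. □

To state the criterion, let $\mathcal A$ be the space of families $\alpha=(\alpha_t^\mu)$, with $\ell-1\le t<R$ and $1\le\mu\le p$, such that $\sum_\mu\alpha^\mu_{\ell-1}=0$. Its dimension is $pN-1$. Define $J(x):\mathcal A\to\mathbb C^D$ by
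$$J(x)\alpha=\sum_{t,\mu}\alpha_t^\mu\,x_t^\mu\,\frac{\partial[v]}{\partial v_0^\mu}(u_t),$$
which is a tensor supported on $S$. Put $t_0=\ell-1$ in the independent model. Put $t_0=\ell$ in the symmetric model, where $\alpha_{\ell-1}=0$.

**Proposition 7** *Assume that there are a sequence $x$ with no zero entry and a form $\lambda$ supported on $S$ such that*

1. *$J(x)$ is injective;*
2. *$\partial_0\lambda(u_t)=0$ for $t_0\le t<R$;*
3. *$\mathbf M_\lambda(u_t)$ is invertible for $0\le t<R$.*

*Then the SCanD is generically unique for length $R$ and for all smaller lengths.*

*Proof.* The assumptions pass to truncations of $x$. In view of Lemma 4(a), it is enough to treat length $R$.

*Step 1: a point of maximal rank with invertible twists.* To $\alpha\in\mathcal A$, associate the variation
$$\delta x_t^\mu=\begin{cases}\rho^{1-\ell}\alpha^\mu_{\ell-1}x_t^\mu,&t<\ell,\\ \rho^{-t}\alpha_t^\mu x_t^\mu,&\ell\le t<R,\\ 0,&t\ge R.\end{cases}$$
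Let $V$ be the space of these variations, and put $J_\rho(x)\alpha=dF(x)\,\delta x$. The entry $x_t$ occurs only in windows $u_r$ with $r\le t$. So $J_\rho(x)$ is polynomial in $x$ and $1/\rho$, and it equals $J(x)$ at $1/\rho=0$.

By assumption 2, $\lambda$ annihilates the image of $J(x)$. The left kernel of an injective matrix varies continuously. So we may take $\rho$ large and perturb $x$ and $\lambda$ in such a way that $J_\rho(x)$ is injective, $\lambda$ annihilates its image, the twist matrices remain invertible, and $w_0,w_R$ are transversal.

By Lemma 2(b), $\ker d\Delta(x)=V\oplus\mathfrak gx$. Therefore $\ker d\mathcal T_\rho(x)=\mathfrak gx$, and $d\mathcal T_\rho(x)$ has maximal rank. Moreover, $\lambda\circ dF(x)$ vanishes on $\ker d\Delta(x)$. It thus equals $-G\circ d\Delta(x)$ for some form $G$ on short windows.

For any forms $\Lambda$ and $G$, put
$$\Lambda_G(v)=\Lambda(v)+\rho\,G(v_1,\dots,v_\ell)-G(v_0,\dots,v_{\ell-1}).\tag{4}$$
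This adds $\rho^RG(w_R)-G(w_0)$ to $\Phi$ and leaves the twist matrix unchanged. Hence $\lambda_G$ annihilates $\operatorname{im}d\mathcal T_\rho(x)$ and has invertible twists along $x$.

The pairs $(x,\Lambda)$ such that $d\mathcal T_\rho(x)$ has maximal rank and $\Lambda$ annihilates its image form a vector bundle over a Zariski open set. This variety is irreducible, so its generic point has invertible twists.

*Step 2: a second decomposition prevents separation.* Suppose that generic uniqueness fails. Let $U$ be a nonempty Zariski open set of sequences $x$ such that $w_0,w_R$ are transversal, Lemma 3 applies, and $\mathcal T_\rho(y)=\mathcal T_\rho(x)$ for some $y\notin\Gamma x$.

Let $x\in U$, and let $\Lambda$ annihilate $\operatorname{im}d\mathcal T_\rho(x)$. We claim that $(\Lambda,w_0)$ is not separating. By Lemma 3, both $x$ and $y$ are critical points of $\Phi$. By (2) and Lemma 2(a), there are two cases.

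In the first, $[w_0(y)]=[w_0]$ and $[w_R(y)]=[w_R]$. After scaling $y$ by an element of $\Gamma$, we have two distinct paths from $w_0$, with end states $(w_R,0)$ and $(\gamma w_R,0)$ for some $\gamma\in\Gamma$. This violates (a).

In the second, $[w_0(y)]=-\rho^R[w_R]$ and $\rho^R[w_R(y)]=-[w_0]$. Scale the sequences of $y$ so that $w_0(y)=w_R$. This multiplies every rank-1 term by $-\rho^{-R}$, and $y$ remains critical. Glue $x$ and $y$ along their common short window. The function $\Phi$ for length $2R$ is then $\Phi(x)+\rho^R\Phi(y)$, so the glued sequence is a path. It satisfies $\rho^{2R}[w_{2R}]=[w_0]$, which violates (b).

*Step 3: an open set of pairs that are not separating.* By Step 1, we can choose $(x,\Lambda)$ as in Step 2 with invertible twists. Let $(\Lambda',w_0')$ be any pair close to $(\Lambda,w_0)$. Solving (3) step by step gives a $\Lambda'$-path $x'\in U$ from $w_0'$. Let $(w_R',\pi')$ be its end state.

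The function $\Phi$ is $\Gamma$-invariant, and at $x'$ its derivatives with respect to the entries of index $t<R$ vanish. Hence $\pi'$ annihilates $\mathfrak gw_R'$. By Lemma 2(b), there is a form $G$ with
$$\nabla G(w_0')=0,\qquad\rho^R\,\nabla G(w_R')=-\pi'.$$
Then $\Lambda'_G$ annihilates $\operatorname{im}d\mathcal T_\rho(x')$, so $(\Lambda'_G,w_0')$ is not separating by Step 2.

Since $\nabla G(w_0')=0$, the forms $\Lambda'$ and $\Lambda'_G$ have the same paths from $w_0'$. Their end states differ by the bijection $(w,\pi)\mapsto(w,\pi+\rho^R\nabla G(w))$, which commutes with $\Gamma$. So $(\Lambda',w_0')$ is not separating either. This holds throughout a neighbourhood of $(\Lambda,w_0)$, which contradicts Lemma 6. □

## 5. THREE TOEPLITZ FACTORS

**Proposition 8** *Let $n\ge3$. The SCanD of an $n\times n\times n$ tensor with three independent Toeplitz factors is generically unique if and only if*
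$$R\le n^2-2 .$$
*For larger $R$, there are generically infinitely many decompositions modulo scaling.*

*Proof.* Here $D=3\ell(\ell+1)+1$, and $R=n^2-2$ corresponds to $N=\ell(\ell+1)$. Lemma 4(b) applies to every larger $N$. It remains to check the assumptions of Proposition 7 for $N=\ell(\ell+1)$.

Let $Q=\ell^3+1$ and $\zeta=e^{2\pi i/Q}$. Put $\zeta_1=\zeta$ and $\zeta_{\mu+1}=\zeta_\mu^{-\ell}$. Since $(-\ell)^3\equiv1\pmod Q$, the index $\mu$ may be read modulo 3. Take the chirps
$$x_t^\mu=\zeta_\mu^{\,t(t-1)/2},\qquad\text{which satisfy}\qquad x^\mu_{t+j}=x_t^\mu\,x_j^\mu\,\zeta_\mu^{\,tj},\tag{5}$$
and the form
$$\lambda(v)=\sum_{\mu=1}^3\frac{v_0^\mu\,v_\ell^{\mu+1}\,v_1^{\mu+2}}{x_\ell^{\mu+1}}\;-\;v_0^1v_0^2v_0^3 .$$
By (5),
$$\frac{\partial\lambda}{\partial v_0^\mu}(u_t)=x_t^{\mu+1}x_t^{\mu+2}\big((\zeta_{\mu+1}^\ell\zeta_{\mu+2})^t-1\big)=0,$$
which is assumption 2. Since $\ell\ge2$, the nonzero entries of $\mathbf M_\lambda(u_t)$ are exactly those in positions $(\mu,\mu+1)$. This gives assumption 3.

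To prove assumption 1, let $J(x)\alpha=0$, and define polynomials of degree less than $N$ by
$$P_\mu(z)=\sum_{t=\ell-1}^{R-1}\alpha_t^\mu\,x_t^1x_t^2x_t^3\,z^{t-\ell+1}.$$
By (5) and the definition of $\mathcal A$,
$$\sum_{\mu:\,i_\mu=0}P_\mu\big(\zeta_1^{i_1}\zeta_2^{i_2}\zeta_3^{i_3}\big)=0\quad(i\in S),\qquad\qquad\sum_{\mu}P_\mu(0)=0.\tag{6}$$

Write $\theta_\mu=\zeta_{\mu+1}$. The indices $(i_\mu,i_{\mu+1},i_{\mu+2})=(0,j,k)$ with $1\le j,k\le\ell$ give $P_\mu(\theta_\mu^{\,j-\ell k})=0$. In other words, $P_\mu(\theta_\mu^e)=0$ for $-\ell^2<e\le0$. The indices $(0,j,0)$ give
$$P_\mu(\theta_\mu^{\,j})+P_{\mu+2}(\theta_{\mu+2}^{-\ell j})=0,\qquad1\le j\le\ell.\tag{7}$$
For $j<\ell$, the second term is already known to vanish. We have thus found $N-1$ roots of $P_\mu$. They are distinct, because $\theta_\mu$ has order $Q>N$. So
$$P_\mu(z)=\kappa_\mu\prod_{-\ell^2<e<\ell}(z-\theta_\mu^e).$$

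Put $A_\mu=P_\mu(\theta_\mu^\ell)$, $B_\mu=P_\mu(\theta_\mu^{-\ell^2})$ and $\Pi(\theta)=\prod_{f=1}^{N-1}|1-\theta^f|$. Since $N$ is even, direct substitution gives
$$A_\mu=-\theta_\mu^{N(N-1)/2}B_\mu,\qquad|B_\mu|=|\kappa_\mu|\,\Pi(\theta_\mu).\tag{8}$$
Equation (7) with $j=\ell$ reads $A_\mu=-B_{\mu+2}$. Hence $|\kappa_\mu|\,\Pi(\theta_\mu)$ is a constant $c$. We assume $c\ne0$ and derive a contradiction.

*Odd $\ell$.* Multiplying the three equations $A_\mu=-B_{\mu+2}$ and using (8) gives $(\theta_1\theta_2\theta_3)^{N(N-1)/2}=1$. But $\theta_1\theta_2\theta_3=\zeta^{1-\ell+\ell^2}$ has order $\ell+1$, while $N(N-1)/2$ is an odd multiple of $(\ell+1)/2$. This is a contradiction.

*Even $\ell$.* By (6), the three numbers $P_\mu(0)$ sum to zero, and their moduli are $c/\Pi(\theta_\mu)$. It suffices to show that one of
$$1/\Pi(\zeta),\qquad1/\Pi(\zeta^{-\ell}),\qquad1/\Pi(\zeta^{\ell^2})$$
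exceeds the sum of the other two.

For $\ell=2$, we have $Q=9$ and $N=6$. The three numbers are proportional to $1/\sin80^\circ$, $1/\sin20^\circ$ and $1/\sin40^\circ$. The second of these exceeds $2.9$, and the other two sum to less than $2.6$.

For $\ell\ge4$, let $\|e\|$ be the distance from $e$ to $Q\mathbb Z$. Then $|1-\zeta^e|=2\sin(\pi\|e\|/Q)$, which increases with $\|e\|$. We have $N\le2\ell^2\le Q/2$. So for $a\in\{-\ell,\ell^2\}$, the numbers $\|af\|$ with $1\le f<N$ are distinct positive integers. For $a=-\ell$ they omit $2$, since $\|af\|=2$ requires $f\equiv\pm2\ell^2$. For $a=\ell^2$ they omit $\ell+1$, since $\|af\|=\ell+1$ requires $f\equiv\pm N$. In both cases,
$$\frac{\Pi(\zeta^a)}{\Pi(\zeta)}\ \ge\ \frac{\sin(\pi N/Q)}{\sin(\pi(\ell+1)/Q)}\ \ge\ \frac{2\ell}{\pi}\ >\ 2 .$$
So $1/\Pi(\zeta)$ exceeds the sum of the other two.

Thus $c=0$, all $P_\mu$ vanish, and $\alpha=0$. □

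## 6. HIGHER ORDERS AND SYMMETRIC TENSORS

In this section, the sequence required by Proposition 7 is built one entry at a time.

**Lemma 9** *Let $\mathcal M$ be a finite set of monomials in the entries of $v$. Let $\mathcal M_1,\dots,\mathcal M_j$ be disjoint nonempty subsets, and assume $k+j\le|\mathcal M|$. For generic $x$, the following vectors of $\mathbb C^{\mathcal M}$ are linearly independent: the $k$ vectors $(m(u_t))_m$ with $s-k\le t<s$, and the restrictions of $(m(u_s))_m$ to $\mathcal M_1,\dots,\mathcal M_j$, extended by zero.*

*Proof.* Discard monomials, keeping each $\mathcal M_i$ nonempty, until the matrix with these rows is square. Give the variable $x_t^\mu$ the weight $b_\mu b^t$, where the real numbers $b,b_1,\dots,b_p>1$ are algebraically independent. Then $m(u_t)$ has weight $b^t\omega(m)$, and the numbers $\omega(m)$ are distinct.

Consider a nonzero term of largest weight in the expansion of the determinant. The row restricted to $\mathcal M_i$ must use the heaviest element of $\mathcal M_i$. Otherwise a row with $t<s$ uses it, and an exchange increases the weight. By the same exchange, the other rows use the remaining monomials in increasing order of $\omega$. So the term of largest weight is unique, and it cannot cancel. □

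**Lemma 10** *The assumptions of Proposition 7 can be met if $R\le\ell^{d-1}+\ell-d$ in the independent model, or if $R\le D+\ell-1$ in the symmetric model. In the latter case, one may also require that $v_0^d$ have a nonzero coefficient in $\lambda$.*

*Proof.* In the independent model, take $\lambda=\sum_\mu v_0^\mu f_\mu$, where $f_\mu$ is an arbitrary multilinear form in the vectors $(v_1^\nu,\dots,v_\ell^\nu)$, $\nu\ne\mu$. It has $E=\ell^{d-1}$ monomials, and we put $j=d$. In the symmetric model, $f_1=\partial_0\lambda$ is an arbitrary homogeneous polynomial of degree $d-1$. It has $E=D$ monomials, and we put $j=2$.

In both cases, $f_\mu$ involves $j-1$ of the variables $v_\ell^\nu$, and $\mathbf M_\lambda=(\partial f_\mu/\partial v_\ell^\nu)$. The hypothesis reads $R-1-t_0+j\le E$.

For $t_0\le s\le R$, let $I_s$ be the set of $(x_0,\dots,x_{s+\ell-1};f_1,\dots,f_p)$ such that the linear conditions
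$$f_\mu(u_t)=0,\qquad t_0\le t<s,\quad1\le\mu\le p,$$
are satisfied and linearly independent. It is a vector bundle over a Zariski open set, hence irreducible if nonempty. The set $I_{t_0}$ is a whole affine space.

Let $s<R$. Apply Lemma 9 to the monomials of $f_\mu$, with $k=s-t_0$. As subsets, take the monomials free of $v_\ell$ and, for each of the $j-1$ variables $v_\ell^\nu$, those equal to $v_\ell^\nu$ times a monomial free of $v_\ell$. These subsets are nonempty because $\ell\ge2$.

It follows that, for generic earlier entries, the value and first derivatives of $z\mapsto f_\mu(w_s,z)$ at $z=0$ can be prescribed independently of the earlier conditions. The same is then true at a generic $z$. Prescribe the value $0$ and, as twist matrix, that of a cyclic permutation (the number $1$ if $p=1$). This gives a point of $I_{s+1}$ where $\mathbf M_\lambda(u_s)$ is invertible. By the implicit function theorem, the projection $I_{s+1}\to I_s$ is dominant.

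A generic point of $I_R$ therefore projects to a generic point of each $I_s$. So its twist matrices are invertible for $t\ge t_0$. They are also invertible for $t<t_0$, since this is a nonempty open condition on $I_{t_0}$. The requirement on $v_0^d$ holds for the same reason. The sequence $x$ is generic, so it has no zero entry, and assumption 2 holds by construction.

Finally, let $m$ be a monomial of $f_\mu$. The entry of $J(x)\alpha$ corresponding to $v_0^\mu m$ is a nonzero multiple of $\sum_t\alpha_t^\mu x_t^\mu m(u_t)$. The independence required in the definition of $I_R$ thus shows that $J(x)$ is injective. □

**Proposition 11** *Let $d,n\ge3$. The SCanD with $d$ independent $n\times R$ Toeplitz factors is generically unique if*
$$R\le(n-1)^{d-1}+n-1-d,$$
*and it is not if*
$$R>\frac{n^d-(n-1)^d+1}{d}+n-2 .$$
*For fixed $d$, both bounds are $n^{d-1}+O(n^{d-2})$.*

*Proof.* Combine Lemma 10 with Proposition 7 for the first bound, and use Lemma 4(b) for the second. □

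**Proposition 12** *Let $d,n\ge3$. The symmetric SCanD of order $d$ with an $n\times R$ Toeplitz factor is generically unique over $\mathbb C$ if and only if*
$$R\le\binom{n+d-2}{d-1}+n-2 .$$

*Proof.* The bound is $R\le D+\ell-1$. It is sufficient by Lemma 10 and Proposition 7. Lemma 4(b) covers $R>D+\ell$.

There remains the case $R=D+\ell$, where unknowns and equations balance. Apply Lemma 10, with length $R-1$, to the shifted sequence $(x_1,x_2,\dots)$. The $D-1$ vectors
$$g_s=\frac{\partial[v]}{\partial v_0}(u_s),\qquad\ell<s<R,$$
then form a basis of the hyperplane of $\mathbb C^D$ annihilated by $\lambda$. Moreover, $\varphi(z)=\lambda(z,w_{\ell+1})$ has degree $d$. Choose $a\ne b$ with $\varphi(a)=\varphi(b)$ and $\varphi'(b)\ne0$. Reset $x_\ell=a$, which changes neither $\varphi$ nor the $g_s$.

We look for $y$ of the form
$$y_\ell=z,\qquad y_s=x_s+\rho^{\ell-s}\beta_s\quad(\ell<s<R),\qquad y_s=x_s\quad\text{otherwise}.$$
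The vector $\rho^{-\ell}(F(y)-F(x))$ is polynomial in $x,z,\beta$ and $1/\rho$. At $1/\rho=0$, it is the restriction to $S$ of
$$\sum_s\beta_sg_s+[(z,w_{\ell+1})]-[(a,w_{\ell+1})].$$
This restriction vanishes for $z=b$ and a suitable $\beta$, because $\varphi(a)=\varphi(b)$. Its Jacobian matrix in $(z,\beta)$ is invertible there, because $\varphi'(b)\ne0$.

By the implicit function theorem, for a fixed large $\rho$ and all nearby $x$, there is a solution of $F(y)=F(x)$ with $y_\ell\ne x_\ell$. The sequences $x$ and $y$ share $w_0$ and $w_R$, so $\mathcal T_\rho(y)=\mathcal T_\rho(x)$ by (2). Since $w_0\ne0$, we have $y\notin\Gamma x$. Uniqueness thus fails on a nonempty Euclidean open set. □

## 7. EXAMPLES

### 7.1. Third order

| $n$ | generic rank [7] | largest unique length, three Toeplitz factors | largest unique length, one repeated factor |
|---|---|---|---|
| 3 | 5 | 7 | 7 |
| 4 | 7 | 14 | 12 |
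| 10 | 36 | 98 | 63 |

For $n=10$ and $R=99$, three Toeplitz factors have only 322 parameters modulo scaling, against 1000 tensor entries. Yet there are infinitely many decompositions, because of (2).

### 7.2. Fourth order

Let $n=10$. An unstructured decomposition cannot be generically unique beyond $R=270$. With four independent Toeplitz factors, generic uniqueness holds for $R\le734$ and fails for $R\ge869$. With one repeated factor, it holds exactly for $R\le228$.

## 8. CONCLUDING REMARKS

The exceptional sets lie in proper algebraic subsets, so our uniqueness statements also hold for almost all real factors. In the ranges where uniqueness is proved, the dimension of the image increases strictly with $R$. A generic tensor of the model then has no shorter Toeplitz decomposition, so $R$ is its minimal structured length.

These results concern identifiability, and they do not supply an efficient algorithm. Unequal dimensions are not treated. For $d\ge4$ independent factors, the exact threshold between the two bounds of Proposition 11 remains open.
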